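# WOODALL'S CONJECTURE HOLDS WHEN THE MINIMUM DICUT IS LARGE RELATIVE TO THE NUMBER OF VERTICES

Claude

*Autonomous unpublished manuscript*

Digraphs in this note have no loops but may have parallel arcs. A *dicut* of $D=(V,A)$ is a set $\delta^+(U)$ with $\emptyset\neq U\subsetneq V$ and $\delta^-(U)=\emptyset$, and a *dijoin* is a set of arcs that meets every dicut. A set of arcs is *strengthening* if reversing it makes $D$ strongly connected. Every strengthening set is a dijoin. For an integer $\tau\ge2$, let
$$\rho(\tau,D)=\frac1\tau\sum_{v\in V}\Big(\big(|\delta^+(v)|-|\delta^-(v)|\big)\bmod\tau\Big).$$
This is an integer smaller than $|V|$.

**Conjecture 1** (Woodall, 1978, [21])**.** *If every dicut of $D$ has at least $\tau$ arcs, then $D$ has $\tau$ disjoint dijoins.*

The conjecture is open for every $\tau\ge3$; see [3, §1.3] for the known special cases. Cornuéjols, Liu and Ravi [7] found $\lfloor\tau/6\rfloor$ disjoint dijoins, and a recent theorem on disjoint strong subdigraphs [5] yields $\lfloor\tau/3\rfloor$. Abdi, Cornuéjols, Liu and Silina [1] proved a relaxation in which dijoins may have negative multiplicities. The exact result closest to ours is the following.

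**Theorem 2** (Abdi, Cornuéjols and Zlatin, 2023, [3])**.** *Conjecture 1 holds if $\rho(\tau,D)\le2$, and if $\rho(\tau,D)=\tau=3$.*

A natural approach is to remove dijoins one at a time. Each removal asks for an integral point in the intersection of two crossing submodular flow systems and a box. Abdi, Cornuéjols and Zambelli [2] showed that the first such point exists. The removed arcs then have capacity zero, and their theorem no longer applies. Goemans and Pan [14] showed that intersections of this kind need not even be half-integral.

We avoid the later removals. For prime $\tau$ and $\rho(\tau,D)\le\tau$, we choose the first dijoin so that a determinant identity produces the other $\tau-1$ at once. This leads to the following two theorems.

**Theorem 3.** *Let $D$ be a digraph with $n$ vertices and $m$ pairs of adjacent vertices, whose smallest dicut has $\tau$ arcs. If some prime $p$ satisfies $m\le p\le\tau$, then $D$ has $\tau$ disjoint dijoins. In particular, Conjecture 1 holds whenever $\tau\ge2m$, and hence whenever $\tau\ge n(n-1)$.*

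**Theorem 4.** *Let $p$ be a prime, and let $D=(V,A)$ be a digraph in which every dicut has at least $p$ arcs. If $\rho(p,D)\le p$, and in particular if $|V|\le p+1$, then $A$ can be partitioned into $p$ strengthening sets.*

Theorem 3 concerns digraphs with many parallel arcs or, equivalently, positive integer arc weights. It reduces Conjecture 1 for each $n$ to finitely many digraphs, since more than $\tau$ parallel copies of an arc are never needed. To our knowledge, no threshold depending only on $n$ was known. Positivity of the weights is essential: if zero weights are allowed, one fixed digraph of Schrijver gives a counterexample for every $\tau\ge2$ [3, §1.3]. Theorem 4 also applies to simple digraphs of arbitrarily large order, and it extends the case $\rho=\tau=3$ of Theorem 2 to all primes.

Both theorems follow from a statement about hypergraphs. Let $T$ be a finite family of nonempty subsets of $V$, with repetitions allowed and $|V|\ge2$. An *orientation* $O$ chooses a head $O(t)\in t$ for each $t\in T$. It is *strong* if for every $\emptyset\ne U\subsetneq V$, some $t\not\subseteq U$ has its head in $U$. Let $\gamma(U)$ be the number of members of $T$ contained in $U$.

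**Theorem 5.** *Let $p$ be a prime. Let $w(t,v)$, for $v\in t\in T$, be positive integers with $\sum_{v\in t}w(t,v)=p$ for all $t$, and put $d(v)=\sum_{t\ni v}w(t,v)$. Suppose that*
$$d(U)\ge p\,(\gamma(U)+1)\quad\text{for all }\emptyset\neq U\subsetneq V,\qquad\text{and}\qquad \rho:=\frac1p\sum_{v\in V}(d(v)\bmod p)\le p.$$
*Then there are $p$ strong orientations such that, for all $v\in t\in T$, exactly $w(t,v)$ of them make $v$ the head of $t$.*

The case $w\equiv1$ proves the conjecture of Bérczi and Chandrasekaran on head-disjoint strong orientations [1, Conjecture 1.5] for $p$-uniform hypergraphs with $\rho\le p$.

*Proof of Theorem 4 from Theorem 5.* For each arc $(u,v)$, take a hyperedge $t=\{u,v\}$ with $w(t,u)=1$ and $w(t,v)=p-1$. Then $\rho=\rho(p,D)$, and
$$d(U)-p\,\gamma(U)=|\delta^+(U)|+(p-1)|\delta^-(U)|.$$
This is at least $p$: either both $\delta^+(U)$ and $\delta^-(U)$ are nonempty, or one of them is a dicut. Every arc is reversed in exactly one of the $p$ strong orientations given by Theorem 5. □

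*Proof of Theorem 3 from Theorem 4.* Contract the strong components of $D$. This preserves the dicuts and does not increase $m$. Replace each class $a$ of parallel arcs by one arc whose weight $w_a\ge1$ is the size of the class. The result is weakly connected and has at most $m$ arcs, so it has at most $m+1\le p+1$ vertices.

By the Lucchesi–Younger theorem [18] and blocking duality (see [20]), there are dijoins $J$ and reals $\lambda_J>0$ with $\sum_J\lambda_J=\tau$ and $\sum_J\lambda_J\chi^J\le w$. A basic solution uses at most $m$ dijoins, so $\sum_J(\lceil\lambda_J\rceil-1)\ge\tau-m\ge\tau-p$. We can therefore choose integers $0\le k_J<\lambda_J$ with sum $\tau-p$. Put
$$w'=w-\sum_Jk_J\chi^J\ \ge\ \sum_J(\lambda_J-k_J)\chi^J.$$
Every dicut has $w'$-weight at least $p$. Moreover $w'_a\ge1$ for every $a$: the displayed inequality gives $w'_a>0$ if $a$ lies in some $J$, and otherwise $w'_a=w_a$.

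Theorem 4, applied to the digraph with $w'_a$ copies of each arc $a$, gives $p$ disjoint dijoins. Together with $k_J$ copies of each $J$, they form $\tau$ disjoint dijoins of $D$. The last sentence of the theorem follows from Bertrand's postulate. □

We turn to Theorem 5. Let $k$ be an algebraically closed field of characteristic $p$. We identify vectors of $k^r$ with linear forms in $y_1,\dots,y_r$. For a homogeneous polynomial $f$ of degree $(p-1)r$, let $h(f)$ be the coefficient of $(y_1\cdots y_r)^{p-1}$ in $f$. The next lemma rests on an identity of Glynn [13]. Its use for finding transversal bases follows the work of Onn [19] and Glynn on Rota's basis conjecture.

**Lemma 6.** *Whether $h(f)$ vanishes does not depend on the basis $y_1,\dots,y_r$. Suppose that $(\ell_e)_{e\in E}$ are $(p-1)r$ vectors with $h(\prod_e\ell_e)\ne0$. Then for every partition of $E$ into sets $E_1,\dots,E_r$ of size $p-1$, there is a partition of $E$ into $p-1$ bases of $k^r$, each of which meets every $E_i$ once.*

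*Proof.* Linear substitutions preserve the ideal $(y_1^p,\dots,y_r^p)$. Modulo this ideal, the only monomial of degree $(p-1)r$ is $(y_1\cdots y_r)^{p-1}$. Hence $h(f(Yy))=c(Y)h(f)$ for a multiplicative polynomial function $c$ of the matrix $Y$. This function equals $\det(Y)^{p-1}$ on diagonal matrices, hence on diagonalizable ones, and hence everywhere. This proves the first assertion.

Now let the $i$th row of $Y$ be $\sum_{e\in E_i}x_e\ell_e$, where the $x_e$ are indeterminates. Then
$$\det(Y)^{p-1}=h\Big(\prod_{i=1}^r\Big(\sum_{e\in E_i}x_e\ell_e\Big)^{p-1}\Big).$$
The coefficient of $\prod_ex_e$ on the right is $((p-1)!)^r\,h(\prod_e\ell_e)\neq0$. The monomials of $\det(Y)$ correspond to the bases that meet every $E_i$ once. So $E$ is a disjoint union of $p-1$ such bases. □

Let $W$ be the ring of Witt vectors of $k$. It is a discrete valuation ring with residue field $W/pW=k$. We call a family of vectors in $W^r$ *faithful* if it defines the same matroid over $k$ as over the fraction field of $W$. The main step is the following.

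**Proposition 7.** *Let $r\le p$, and let $(\ell_e)_{e\in E}$ be a faithful family in $W^r$ whose reduction modulo $p$ is a disjoint union of $p$ bases of $k^r$. Then $E$ contains a basis $B$ such that $h(\prod_{e\in E\setminus B}\ell_e)\neq0$ in $k$.*

Its proof uses the wonderful compactification of De Concini and Procesi [8], whose construction we recall. Let $R$ be $k$ or $W$. Let $(\ell_e)_{e\in E}$ be linear forms over $R$ that are nonzero over $k$ and span $R^r$, and assume that the family is faithful if $R=W$. Let $X^\circ\subseteq\mathbb P^{r-1}_R$ be the complement of the hyperplanes $\ell_e=0$. For each nonempty $S\subseteq E$, the forms indexed by $S$ map $X^\circ$ to the projective space $\mathbb P(R^S)$. Let $X$ be the closure of $X^\circ$ in $\prod_S\mathbb P(R^S)$, and let $\partial=X\setminus X^\circ$.

Given an ordered basis $b=(b_1,\dots,b_r)$ in $E$, let $F_i$ be the flat spanned by $b_1,\dots,b_i$, with $F_0=\emptyset$. Put $u_i=\ell_{b_i}/\ell_{b_{i+1}}$ for $i<r$. Each $e\in F_i\setminus F_{i-1}$ satisfies $\ell_e=\sum_{s\le i}\alpha_s\ell_{b_s}$ with $\alpha_i$ a unit of $R$. Thus
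$$\ell_e=\ell_{b_i}\theta_e,\qquad\theta_e=\alpha_i+\alpha_{i-1}u_{i-1}+\alpha_{i-2}u_{i-1}u_{i-2}+\cdots.\tag{1}$$

**Lemma 8.** *The scheme $X$ is covered by the open sets $X_b=\operatorname{Spec}R[u_1,\dots,u_{r-1}][\theta_e^{-1}:e\in E]$, and $\partial\cap X_b$ is given by $u_1\cdots u_{r-1}=0$.*

*Proof.* Consider the open subset of $X$ on which, for every $i$, the coordinates of $\mathbb P(R^{F_i})$ indexed by $F_i\setminus F_{i-1}$ are nonzero. There the $u_i$ are regular and the $\theta_e$ are units, so this subset maps to $X_b$. Conversely, by (1), the ratio $\ell_f/\ell_e$ is regular on $X_b$ whenever $f\in F_i$ and $e\notin F_{i-1}$. So $X_b$ maps to this subset. The two maps are inverse to each other, as they are so on the dense set $X^\circ$. The description of $\partial$ follows from (1).

Given $x\in X$, take a valuation of the function field whose ring dominates the local ring at $x$, and compare the forms by the values of their ratios. Successively choose $b_i$ of largest value outside $F_{i-1}$. Every form in $F_i$ then has value at least that of $\ell_{b_i}$, with equality outside $F_{i-1}$. Hence $x\in X_b$. □

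It follows that $X$ is smooth and projective over $R$, that $\partial$ has simple normal crossings relative to $R$, and that the pair over $W$ reduces to the pair over $k$.

From now on $X$ denotes the variety over $k$. The sheaf $\Omega^1_X(\log\partial)$ is free on $X_b$, with basis $d\log u_1,\dots,d\log u_{r-1}$. In particular, it is generated by the global forms $d\log(\ell_e/\ell_f)$. For a basis $B$ with ordering $b$, put
$$\omega_B=d\log u_1\wedge\dots\wedge d\log u_{r-1}.$$
Up to sign, this does not depend on the ordering.

The next lemma is known over $\mathbb C$ [10]. For arbitrary characteristic, see [11] for top forms and [17]. We include a proof.

**Lemma 9.** *We have $H^j(X,\Omega^i_X(\log\partial))=0$ for all $i$ and all $j>0$, and the forms $\omega_B$ span $H^0(X,\Omega_X^{r-1}(\log\partial))$.*

*Proof.* We use the theorem of Chatzistamatiou and Rülling [6] that $R\psi_*\mathcal O=\mathcal O$ for every birational morphism $\psi$ between smooth projective varieties over $k$. We argue by induction on $|E|$.

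Deleting one of two proportional forms does not change $X$, so assume there are no such pairs. If $E$ is a basis, then $\Omega_X^1(\log\partial)$ is trivial, and the lemma follows by applying the cited theorem to $X\to\mathbb P^{r-1}$.

Otherwise choose $e$ such that $E\setminus\{e\}$ spans, and let $(X',\partial')$ be the pair for $E\setminus\{e\}$. On a chart $X'_b$, write $\ell_e=\ell_{b_i}\theta_e$ as in (1). At a zero of $\theta_e$ we have $i\ge2$ and
$$u_{i-1}\frac{\partial\theta_e}{\partial u_{i-1}}=\theta_e-\alpha_i=-\alpha_i\ne0.$$
So $u_{i-1}$ is a unit there, and $\theta_e$ can replace it as a local coordinate. The equations $\theta_e=0$ therefore define a smooth divisor $H$ such that $\partial'+H$ has simple normal crossings. This divisor is the closure of the hyperplane $\ell_e=0$ in $X'^\circ$. By the definition of the compactification, $(H,\partial'\cap H)$ is the pair for the restrictions of the other forms to that hyperplane.

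The projection $\psi:X\to X'$ is birational. Both $\psi^*\Omega^1_{X'}(\log(\partial'+H))$ and $\Omega^1_X(\log\partial)$ are locally free and generated by the forms $d\log(\ell_f/\ell_{f'})$ with $f,f'\in E$, so they coincide. By the projection formula, $\Omega_X^i(\log\partial)$ has the same cohomology as the middle term of the residue sequence
$$0\to\Omega^i_{X'}(\log\partial')\to\Omega^i_{X'}(\log(\partial'+H))\to\Omega^{i-1}_H(\log(\partial'\cap H))\to0.$$
The induction hypothesis applies to the outer terms, which gives the vanishing. For $e\in B$, the residue of $\omega_B$ is $\pm\omega_{B\setminus\{e\}}$, which gives the second assertion. □

We need two more published facts. Let $\mathrm{Fr}$ be the absolute Frobenius morphism of $X$.

* If $(X,\partial)$ lifts to $W/p^2W$ and $\dim X<p$, then $\mathrm{Fr}_*\Omega^\bullet_X(\log\partial)\cong\bigoplus_i\Omega_X^i(\log\partial)[-i]$ in the derived category of $\mathcal O_X$-modules. The isomorphism induces the Cartier isomorphism on cohomology sheaves (Deligne and Illusie [9, §4.2]).
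* If $G$ is a divisor supported on $\partial$ with coefficients in $\{0,\dots,p-1\}$, then $\mathrm{Fr}_*\Omega_X^\bullet(\log\partial)\to\mathrm{Fr}_*(\Omega_X^\bullet(\log\partial)(G))$ is a quasi-isomorphism (Hara [15, Lemma 3.3]).

The idea of combining them to control the Cartier operator is due to Hara [15].

*Proof of Proposition 7.* The cases $r\le1$ are immediate, so let $r\geq2$. Fix $e_0\in E$ and choose coordinates over $k$ with $y_r=\ell_{e_0}$. Put $x_i=y_i/y_r$ and $\eta=dx_1\wedge\dots\wedge dx_{r-1}$. For $S\subseteq E$, write $\ell_S=\prod_{e\in S}\ell_e$. A Jacobian computation gives
$$\omega_B=\pm\det(B)\,\frac{y_r^{\,r}}{\ell_B}\,\eta.\tag{2}$$

Since $|E|=pr$, the function $\varphi=\ell_E/y_r^{pr}$ is a unit on $X^\circ$. Put $\Delta=-\operatorname{div}\varphi$ and $\Lambda=\lfloor\Delta/p\rfloor$, and consider the complex
$$\mathcal K=\mathrm{Fr}_*\big(\varphi\,\Omega_X^\bullet(\log\partial)\big)=\mathrm{Fr}_*\big(\Omega_X^\bullet(\log\partial)(\Delta)\big).$$
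The coefficients of $\Delta-p\Lambda$ lie in $\{0,\dots,p-1\}$. The pair $(X,\partial)$ lifts by Lemma 8, and $\dim X=r-1<p$. The two facts above and the projection formula therefore give
$$\mathcal K\cong\mathcal O_X(\Lambda)\otimes\mathrm{Fr}_*\Omega^\bullet_X(\log\partial)\cong\bigoplus_i\Omega^i_X(\log\partial)(\Lambda)[-i].$$
In particular, the hypercohomology group $\mathbb H^{r-1}(X,\mathcal K)$ maps onto $H^0(X,\Omega_X^{r-1}(\log\partial)(\Lambda))$.

By Lemma 9, the terms of $\mathcal K$ have no higher cohomology. So every class in $\mathbb H^{r-1}(X,\mathcal K)$ is represented by a linear combination of the forms $\varphi\omega_B$. Consequently, every global section of $\Omega_X^{r-1}(\log\partial)(\Lambda)$ equals, on $X^\circ$, the image of such a combination under the Cartier operator $C$.

We claim that $\eta$ is such a section. Consider the component $u_j=0$ of $\partial$ in a chart $X_b$, and let $\epsilon$ be $1$ if $e_0\in F_j$ and $0$ otherwise. By (1), the function $\varphi$ has order $|F_j|-pr\epsilon$ along this component. So $\Lambda$ has coefficient $r\epsilon-\lceil|F_j|/p\rceil$ there. By (1) and (2), the form $\eta$ is a generator of $\Omega_X^{r-1}(\log\partial)$ times a function of order $j-r\epsilon$. The claim thus amounts to $\lceil|F_j|/p\rceil\le j$. This holds because $F_j$ has rank $j$ and $E$ is a union of $p$ bases.

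By (2), we obtain $C(g\eta)=\eta$ for some linear combination $g$ of the polynomials $\ell_{E\setminus B}(x_1,\dots,x_{r-1},1)$. For a polynomial $g=\sum_ag_ax^a$, the Cartier operator is given by
$$C(g\eta)=\sum_a\big(g_{pa+(p-1)\mathbf 1}\big)^{1/p}x^a\,\eta.$$
Hence $(x_1\cdots x_{r-1})^{p-1}$ has coefficient $1$ in $g$. Each $\ell_{E\setminus B}$ is homogeneous of degree $(p-1)r$, so $h(\ell_{E\setminus B})\ne0$ for some basis $B$. □

We now return to the hypergraph $(V,T)$. Let
$$P=\{x\in\mathbb R^V:\ x(V)=|T|,\ \ x(U)\ge\gamma(U)+1\ \text{ for all }\emptyset\ne U\subsetneq V\}.$$
For an orientation $O$, let $d_O(v)$ be the number of hyperedges with head $v$. Then $O$ is strong if and only if $d_O\in P$. By Hall's theorem, every integral point of $P$ equals $d_O$ for some $O$.

**Lemma 10.** *Let $d\in pP$ be integral, and put $q=\lfloor d/p\rfloor$. There are sets $Q_1,\dots,Q_p\subseteq V$ with $q+\chi^{Q_i}\in P$ for all $i$ and $\sum_i(q+\chi^{Q_i})=d$.*

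*Proof.* Let $P'=P\cap[q,q+\mathbf 1]$, so that $d\in pP'$. For an integral point $d'\in sP'$ with $s\geq2$, consider the polytope $\{x\in P':d'-x\in(s-1)P'\}$. It contains $d'/s$. Since $\gamma$ is supermodular, it is defined by the equation $x(V)=|T|$, an integral box, and two systems $x(U)\le f_i(U)$ with $f_1,f_2$ integral and crossing submodular. Every such polytope is integral ([20, Theorem 49.8]; see also [2, Theorem 5]). Subtract an integral point and use induction on $s$. □

The integral points of $P$ are the bases of a polymatroid, as in the construction of Frank and Tardos [12]. We need a linear representation of it that works in every characteristic.

Over a given ring, let $L$ be the module of vectors indexed by $T\sqcup V$ whose coordinates sum to zero. Put $a_{t,v}=\chi^t-\chi^v$, where $\chi^t$ and $\chi^v$ are unit vectors, and let $L_v$ be the span of the vectors $a_{t,v}$ with $t\ni v$. A *circulation* is a family $z(t,v)$, for $v\in t\in T$, such that
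$$\sum_{v\in t}z(t,v)=0\quad\text{for all }t,\qquad\sum_{t\ni v}z(t,v)=0\quad\text{for all }v.$$
Circulations form a free module, with a basis over $\mathbb Z$ given by the fundamental cycles of the incidence graph. Put
$$z_v=\sum_{t\ni v}z(t,v)\,a_{t,v}=\sum_{t\ni v}z(t,v)\chi^t\in L_v.$$
Then $\sum_vz_v=0$. Fix $v_0\in V$, and let $Z$ be the family $(z_v)_{v\ne v_0}$.

**Lemma 11.** *Let $x\in\mathbb Z_{\ge0}^V$ satisfy $x(V)=|T|$.*

*(a) Suppose that, over some field and for some circulation, $Z$ extends to a basis of $L$ by adding $x(v)$ vectors of $L_v$ for each $v$. Then $x\in P$.*

*(b) If $x\in P$, then such a circulation and such vectors exist over some field of characteristic $p$.*

*Proof.* (a) Let $\emptyset\ne U\subsetneq V$. Since $\sum_vz_v=0$, we may assume that $v_0\in U$. The basis contains $|V\setminus U|+x(V\setminus U)$ vectors from the spaces $L_v$ with $v\notin U$. They have coordinate sum zero, and they are supported on $V\setminus U$ and on the $|T|-\gamma(U)$ hyperedges that meet it. Hence $x(V\setminus U)\le|T|-\gamma(U)-1$, that is, $x(U)\ge\gamma(U)+1$.

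(b) Write $x=d_O$ with $O$ strong, and add the independent vectors $a_{t,O(t)}$ for $t\in T$. Modulo these vectors, $\chi^t$ is identified with $\chi^{O(t)}$. So it suffices to find a circulation for which the matrix
$$M(z)_{u,v}=\sum_{t\ni v:\ O(t)=u}z(t,v)\qquad(u,v\in V)$$
has rank $|V|-1$.

Take independent indeterminates $\xi(t,v)$ over $\mathbb F_p$ for $v\in t\setminus\{O(t)\}$, and define $\xi(t,O(t))$ by $\sum_{v\in t}\xi(t,v)=0$. Up to sign, $M(\xi)$ is the Laplacian of the digraph with an arc $(v,O(t))$ of weight $\xi(t,v)$ for each $v\in t\setminus\{O(t)\}$. This digraph is strongly connected. By the matrix-tree theorem, each principal cofactor $\pi_u$ of $M(\xi)$ is, up to sign, a nonempty sum of distinct monomials. In particular it is nonzero.

Thus $M(\xi)$ has rank $|V|-1$. Its rows sum to zero, so its adjugate is $\mathbf 1\pi^{\mathrm T}$, and $\pi^{\mathrm T}M(\xi)=0$. It follows that $z(t,v)=\pi_{O(t)}\xi(t,v)$ is a circulation. The matrix $M(z)=\operatorname{diag}(\pi)M(\xi)$ has rank $|V|-1$. □

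*Proof of Theorem 5.* We have $d\in pP$. Take $q$ and $Q_1,\dots,Q_p$ from Lemma 10. Each $Q_i$ has size $\rho$, and each vertex $v$ lies in exactly $d(v)\bmod p$ of these sets.

Choose a circulation $z$ and, for each $v$, vectors $c_{v,1},\dots,c_{v,q(v)},g_v\in L_v$, all generic. Precisely, their coefficients with respect to the fundamental cycles and the vectors $a_{t,v}$ are independent indeterminates over $\mathbb F_p$. Let $k$ be the algebraic closure of the field they generate, and lift these coefficients arbitrarily to $W$.

For a set $Q\subseteq V$ of size $\rho$, consider the determinant of the family consisting of $Z$, all the $c_{v,j}$, and the $g_v$ with $v\in Q$. It is an integer polynomial in the coefficients. If $q+\chi^Q\notin P$, then it vanishes in $W$ by Lemma 11(a). If $q+\chi^Q\in P$, then it is a nonzero polynomial modulo $p$ by Lemma 11(b), so its value is a unit of $W$.

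Therefore the quotient of $L$ by the span of $Z$ and the $c_{v,j}$ is a free $W$-module of rank $\rho$. The images $\ell_v$ of the $g_v$ form a faithful family in it, whose bases are the sets $Q$ with $q+\chi^Q\in P$.

Let $E$ be the disjoint union of $Q_1,\dots,Q_p$, where every copy $e$ of a vertex $v$ carries the vectors $g_e=g_v$ and $\ell_e=\ell_v$. Since $\rho\le p$, Proposition 7 gives a basis $B\subseteq E$ with $h(\ell_{E\setminus B})\neq0$. If $\rho=0$, take $B=\emptyset$. The elements of $B$ are copies of distinct vertices, and these form a set $Q$ with $q+\chi^Q\in P$.

Let $O_p$ be a strong orientation with $d_{O_p}=q+\chi^Q$. Let $w'$ be obtained from $w$ by subtracting $1$ at each pair $(t,O_p(t))$. Since $w$ is positive, $w'\ge0$. Also $\sum_{v\in t}w'(t,v)=p-1$ for every $t$.

Now work over $k$ in the space $N=L/\operatorname{span}Z$, which has dimension $|T|$. Consider the product
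$$\Psi=\prod_{v,j}c_{v,j}^{\,p-1}\ \prod_{e\in E\setminus B}g_e$$
in the symmetric algebra of $N$. Choose a basis of $N$ that contains all the $c_{v,j}$. In a term contributing to $h(\Psi)$, no factor $g_e$ can supply a further $c_{v,j}$. Hence $h(\Psi)=h(\ell_{E\setminus B})\ne0$.

The number of linear factors of $\Psi$ that belong to the vertex $v$ is
$$(p-1)q(v)+(d(v)\bmod p)-\chi^Q(v)=d(v)-d_{O_p}(v)=\sum_{t\ni v}w'(t,v).$$
Distribute these factors among the hyperedges containing $v$, giving $w'(t,v)$ of them to $t$. Each hyperedge receives $p-1$ factors in total. By Lemma 6, the factors can be partitioned into $p-1$ bases of $N$, each of which contains one factor from every hyperedge.

Each of these bases defines an orientation, in which the head of $t$ is the vertex to which the chosen factor of $t$ belongs. By Lemma 11(a), these orientations $O_1,\dots,O_{p-1}$ are strong. Exactly $w'(t,v)$ of them make $v$ the head of $t$. Together with $O_p$, they prove the theorem. □

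*Remark.* The argument works because the condition $h(\Psi)\neq0$ involves only the degrees $d-d_{O_p}$. Once it holds, every nonnegative $w'$ with those degrees and with sum $p-1$ on each hyperedge splits into strong orientations, even if many entries of $w'$ are zero. Zero capacities, which stop the polyhedral approach after one step, thus do no harm. Positivity of $w$ is used only to ensure that the one orientation $O_p$ is available.

We have not proved Conjecture 1 in general, and the case $\tau=3$ remains open. The hypothesis $\rho\le p$ enters only through the dimension bound in the theorem of Deligne and Illusie. If Proposition 7 holds without the restriction $r\le p$, then the same proof gives Conjecture 1 for all digraphs and all prime $\tau$.

That question is related to a conjecture of Alon, Linial and Meshulam [4] on permanents. In our notation, it says that among any $p$ bases of $\mathbb F_p^r$ there are $(p-1)r$ vectors whose product has $h\ne0$. The same conclusion was recently proved for $2(p-1)$ bases and all $r$ [16]. Our application needs exactly $p$ bases, and it needs the omitted vectors to form a basis.
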